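# Least General Generalization with Random Classification Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a procedure designed for noise-free data can be used to learn from examples whose labels are reversed at random. We give a general method that does not rely on statistical queries. Suppose that among any $m$ instances one can find at most $h$, together with a labeling of them that no concept realizes. Then the class is *PAC*-learnable with random classification noise, at a cost polynomial in $m$ and exponential only in $h$.

We apply this to learners that access the instances only by asking whether the least general generalization of some of them covers another. Fix small accuracy and confidence parameters and a noise rate in $(0,1/2)$. The worst-case cost of such learners is then $2^{\Theta(\sqrt{s})}$ for intersection-closed classes of $2^s$ concepts, and $2^{n^{1/3+o(1)}}$ for conjunctions of $n$ literals. For Carathéodory number $r$ it is $2^{\Theta(r)}$, up to a polynomial in the VC dimension. Also, assuming the worst-case quantum hardness of lattice problems, we show that Horn clauses over modular addition are polynomially learnable without noise, but not with noise of inverse polynomial rate.

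## 1 Introduction

Least general generalization (lgg), introduced by Plotkin [20], is the basic operation of bottom-up inductive logic programming. It underlies the system of Muggleton and Feng [19], and the algorithm of Horváth and Turán [13] for Horn clauses with forest background knowledge. It is also fragile. A single negative example that is labeled positive can make the generalization cover everything.

Horváth, Sloan, and Turán [12] proved that several classes of logic programs are learnable with *random classification noise* [1]. They set lgg aside as unusable in this model. Instead, they worked with an explicit list of literals and applied Kearns's *statistical query* method [16]. This leaves two questions. Is lgg really unusable? And is there a general route to noise tolerance that is available even when statistical queries are not?

Two general ways of adapting a noise-free learner are known. One can run it on a sample so small that it may contain no errors [17]. This is efficient only for very small noise rates. One can also run it on every feasible labeling of an unlabeled sample and test the results (see Hopkins et al. [11]). This handles every noise rate below $1/2$, but its cost is exponential in the VC dimension. Outside the statistical query model there are also algorithms for particular classes: those of Blum, Kalai, and Wasserman [3] for parities and of Feldman [8] for lines in a finite plane.

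In this paper we give a general method that includes both of these classes, and we use it to determine what noise costs a learner based on lgg.

In Sect. 3 we present the method. A *conflict* is a labeled set of instances with which no concept agrees. We show that any procedure that finds conflicts of size at most $h$ among $m$ unlabeled instances yields a noise-tolerant learner for every distribution. Its running time and sample size are polynomial in $m$ and exponential in $h$. Its hypothesis need not belong to the concept class.

In Sects. 4 and 5 we obtain such procedures from noise-free learners. First, if all minimal conflicts of a class have size at most $h$, then any consistency test can be made noise tolerant, with $h$ in the exponent in place of the VC dimension. We then turn to intersection-closed classes and to *lgg learners*, which see the instances only through coverage tests. In Sect. 6 we prove lower bounds for these learners. For a fixed noise rate in $(0,1/2)$ and fixed small accuracy and confidence parameters, the worst-case costs are as follows.

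| Restriction on the class | Upper bound | Lower bound |
|---|---|---|
| Carathéodory number $r$, VC dimension $d$ | $d^{O(1)}2^{O(r)}$ | $2^{\Omega(r)}$ |
| at most $2^s$ concepts | $2^{O(\sqrt{s})}$ | $2^{\Omega(\sqrt{s})}$ |
| conjunctions of $n$ literals | $2^{O((n\log n)^{1/3})}$ | $2^{\Omega(n^{1/3})}$ |

The enumeration method has exponent $d$, which is at least $r$ and can be as large as $s$ or $n$. Thus lgg can always be made noise tolerant at a cost subexponential in the description length of a concept. The last line confirms that a polynomial algorithm for conjunctions needs more than coverage tests.

In Sect. 7 we consider learners with unrestricted access to the instances. We exhibit Horn clauses that lgg learns in polynomial time, but for which tolerating even an inverse polynomial noise rate would give quantum algorithms for worst-case lattice problems.

Section 8 discusses related results and open problems. The sample sizes used in Sect. 3 are calculated in Appendix A.

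## 2 Preliminaries

A *concept class* $\mathcal C$ is a nonempty family of subsets of a finite instance space $X$. None of our upper bounds depends on $|X|$. We identify a concept with its characteristic function. We write $[m]=\{1,\ldots,m\}$, and $\mathbf 1[E]$ for the indicator of an event $E$.

A sequence of labeled instances is *consistent* if some concept agrees with all its labels. The *Helly number* of $\mathcal C$ is the least $h$ such that every inconsistent sequence has an inconsistent subsequence of length at most $h$. (It is called the dual Helly number in [4].)

### 2.1 Closure Systems and Logic Programs

A class is a *closure system* if it contains $X$ and is closed under intersection. The smallest concept containing $S\subseteq X$ is denoted by $\mathrm{lgg}(S)$. Labeled instances are consistent if and only if no negative one belongs to the lgg of the positive ones. Without noise, the lgg of the positive examples is a good hypothesis after a number of examples polynomial in the VC dimension (see [10]).

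Fix a target predicate and a ground background knowledge. The concepts represented by single nonrecursive Horn clauses, together with the empty concept, form a closure system. Here $\mathrm{lgg}(S)$ is the concept represented by the relative least general generalization of $S$. Conjunctions over a fixed list of literals also form a closure system. The nonrecursive classes of [12] are treated there as classes of this second kind.

The *Carathéodory number* of a closure system is the least $r\ge1$ such that $x\in\mathrm{lgg}(S)$ always implies $x\in\mathrm{lgg}(S')$ for some $S'\subseteq S$ with $|S'|\le r$. The Helly number is then at most $r+1$. If $S'$ is minimal, then none of its elements lies in the lgg of the others, so $S'$ is shattered. Hence $r\le d$ whenever the VC dimension $d$ is positive.

### 2.2 *PAC* Learning and Random Classification Noise

There is an unknown target $c\in\mathcal C$ and an unknown distribution $D$ on $X$. A noisy example is a pair $(x,y)$, where $x$ is drawn from $D$ and $y$ is $c(x)$, reversed independently with probability $\eta$. The *error* of a hypothesis $H$ is $\Pr_D(H(x)\ne c(x))$.

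A *PAC* learner is given $\epsilon,\delta\in(0,1/2)$ and a bound $\eta_b<1/2$ on $\eta$. For every $c$ and $D$, it must output a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. It is *proper* if the hypothesis belongs to $\mathcal C$. Throughout we put

$$\rho=1-2\eta_b,\qquad L=\ln\frac{2}{\epsilon\rho}\ .$$

The *cost* of a learner is the total number of examples, subroutine calls, and other computation steps used to construct the hypothesis and evaluate it on one instance.

### 2.3 Learning from Tests

A *consistency test* tells whether a given sequence of labeled instances is consistent. An *lgg test* $(S,j)$ on instances $x_1,x_2,\ldots$ tells whether $x_j\in\mathrm{lgg}(\{x_i:i\in S\})$.

An *lgg learner* receives the noisy labels of its examples, but obtains information about the instances only through lgg tests. Its hypothesis classifies a new instance by further tests on that instance and the examples. For instance, the hypothesis may be the lgg of some of the examples, or any combination of such generalizations. Operations on individual literals of a clause are outside this model. The learner is given the parameters of the class that appear in the bounds.

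## 3 *PAC* Learning from Conflicts

A *conflict* in a sequence $x_1,\ldots,x_m$ of instances is a list $(j_1,b_1),\ldots,(j_k,b_k)$, with distinct positions $j_l\in[m]$ and labels $b_l\in\{0,1\}$, such that $(x_{j_1},b_1),\ldots,(x_{j_k},b_k)$ is inconsistent.

An $(m,h)$-*conflict finder* is a randomized algorithm that receives $m$ unlabeled instances and either returns a conflict of length at most $h$ or reports failure. On every input it must fail with probability at most $1/2$.

**Theorem 1.** *A class with an $(m,h)$-conflict finder is PAC-learnable with random classification noise at cost*

$$(m/\delta)^{O(1)}e^{O(hL)}\ ,$$

*where each call to the finder counts as one step. The learner is not necessarily proper. The learner and its hypothesis access instances only through the finder.*

We first describe the idea. If the target agrees with the beginning of a conflict, then it must disagree with a later entry. So a conflict in which a new instance occurs can cast a vote on its label. The vote should count only if the target agrees with the preceding entries. We cannot check this condition, but we can estimate it without bias, because the finder never sees a label. We will show that the votes identify a region on which the target is almost constant. We label that region and continue with the rest of the space.

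Assume for now that $\eta$ is known. Put

$$u(y,b)=\frac{\mathbf 1[y=b]-\eta}{1-2\eta}\ .$$

Then $|u|\le1/\rho$. If $y$ is a noisy label of $x$, the expectation of $u(y,b)$ is $\mathbf 1[c(x)=b]$.

Let $D'$ be a distribution on $X$. A *context* consists of a uniformly random position $J\in[m]$, independent noisy examples $(x_j,y_j)$ from $D'$ at all the other positions, and random bits for the finder. Given an instance $x$, put $x_J=x$ and run the finder. For $i\in[h]$ and $b\in\{0,1\}$, the *vote* of the context is

$$
v_{i,b}(x)=
\begin{cases}
\prod_{l<i}u(y_{j_l},b_l)&\text{if a conflict is returned and its $i$th entry is }(J,1-b),\\
0&\text{otherwise.}
\end{cases}
$$

The positions in a conflict are distinct, so the vote does not use a label of $x$. Let $R_{i,b}(x)$ be the expected vote of a random context.

A *rule* $(A,b)$ assigns label $b$ to the instances in $A\subseteq X$. Put $\gamma=\epsilon/4$ and $w_b(x)=2\gamma-\mathbf 1[c(x)\ne b]$. Note that $|w_b|\le1$. The *score* of the rule is

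$$
\mathrm E_{D'}\bigl(\mathbf 1[x\in A]\,w_b(x)\bigr)=2\gamma D'(A)-D'(\{x\in A:c(x)\ne b\})\ . \tag{1}
$$

It can be estimated by averaging $\mathbf 1[x\in A](2\gamma-u(y,1-b))$ over noisy examples.

The algorithm uses the parameters

$$\kappa=\frac{\gamma^h}{2m},\qquad K=\left\lceil\frac{16}{\kappa}\right\rceil,\qquad T=\left\lceil\frac4\kappa\ln\frac2\epsilon\right\rceil ,$$

and sample sizes $M_1$, $M_2$, and $B$, which are specified in Appendix A.

**Algorithm VOTE.** Start with an empty list of rules, and repeat Steps 1–3 at most $T$ times.

1. Draw $B$ noisy examples and keep those not covered by any rule in the list. If fewer than $(m-1)M_1+M_2$ remain, go to Step 4.
2. Form $M_1$ independent contexts from the first $(m-1)M_1$ examples kept. Let $\hat R_{i,b}(x)$ be the average of their votes $v_{i,b}(x)$.
3. Consider the rules $(\{x:\hat R_{i,b}(x)\ge t/K\},\,b)$ for $i\in[h]$, $b\in\{0,1\}$, and $t\in[K]$. Estimate their scores from the next $M_2$ examples kept. Append a rule with the largest estimate to the list.
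4. Output the hypothesis that applies the first rule covering the instance, and gives label 0 if there is none.

*Proof of Theorem 1.* Fix a round, and let $D'$ be $D$ conditioned on the instances not yet covered. Whether an example is kept depends only on its instance. So if the round passes Step 1, the examples used in Steps 2 and 3 are independent noisy examples from $D'$. The theorem follows from two lemmas about such a round.

**Lemma 2.** *Every $R_{i,b}$ takes values in $[0,1]$, and there are $i$ and $b$ such that $\mathrm E_{D'}(R_{i,b}w_b)\ge\kappa/2$.*

*Proof of lemma.* Let $E_i$ be the event that the finder returns a conflict of length at least $i$ whose first $i$ entries agree with $c$. In particular, $E_0$ is the event that it does not fail. The target cannot agree with a whole conflict. Hence $E_h$ is impossible, and $E_{i-1}$ implies that there is an $i$th entry.

Given the instances and the random bits, the conflict is fixed and the noisy labels at its positions are independent. Averaging over the noise gives

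$$R_{i,b}(x)=\Pr\bigl(E_{i-1}\text{ and }(j_i,b_i)=(J,1-b)\bigr)\ ,$$

where the probability is over a context with $x$ inserted. This proves the first claim.

Now let $x$ also be drawn from $D'$. The finder then receives $m$ independent instances from $D'$, and $J$ is independent of its input and output. Let $p_i=\Pr(E_i)$ in this experiment. Since $c(x)\ne b$ means $c(x)=1-b$, we have

$$\sum_b\mathrm E_{D'}(R_{i,b})=\frac{p_{i-1}}m,\qquad\sum_b\mathrm E_{D'}\bigl(R_{i,b}\mathbf 1[c\ne b]\bigr)=\frac{p_i}m\ .$$

We know that $p_0\ge1/2$ and $p_h=0$. Let $i\ge1$ be the least index with $p_i\le\gamma p_{i-1}$. Then $p_{i-1}\ge\gamma^{h-1}/2$, and

$$\sum_b\mathrm E_{D'}(R_{i,b}w_b)=\frac{2\gamma p_{i-1}-p_i}{m}\ge\frac{\gamma p_{i-1}}m\ge\kappa\ .$$

One of the two values of $b$ contributes at least $\kappa/2$. □

Fix such a pair $i,b$, depending only on $D'$, $c$, and the finder. Call the round *accurate* if $\mathrm E_{D'}|\hat R_{i,b}-R_{i,b}|\le\kappa/16$ and all scores in Step 3 are estimated to within $\kappa/16$.

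**Lemma 3.** *The rule appended in an accurate round covers a set of $D'$-probability at least $\kappa/4$, and is wrong on at most an $\epsilon/2$ fraction of that probability.*

*Proof of lemma.* Let

$$g(x)=\frac1K\sum_{t=1}^K\mathbf 1[\hat R_{i,b}(x)\ge t/K]\ .$$

This is $\hat R_{i,b}(x)$ truncated to $[0,1]$ and rounded down to a multiple of $1/K$. As $R_{i,b}$ lies in $[0,1]$, we have $|g-R_{i,b}|\le|\hat R_{i,b}-R_{i,b}|+1/K$. By Lemma 2,

$$\mathrm E_{D'}(gw_b)\ge\frac\kappa2-\frac\kappa{16}-\frac\kappa{16}=\frac{3\kappa}8\ .$$

The left-hand side is the average score of $K$ of the candidate rules. So some candidate has score at least $3\kappa/8$, and the rule chosen has score at least $\kappa/4$. Both claims now follow from (1), since $2\gamma=\epsilon/2\le1$. □

Appendix A shows that with probability at least $1-\delta$, all completed rounds are accurate and the algorithm does not stop early while the uncovered set has probability more than $\epsilon/2$.

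In this case the final uncovered set has probability at most $\epsilon/2$, because $(1-\kappa/4)^T\le\epsilon/2$. The sets on which the different rules are applied are disjoint. By Lemma 3, their total contribution to the error is at most $\epsilon/2$. Thus the error is at most $\epsilon$.

Each of $T$, $K$, $M_1$, $M_2$, and $B$ is at most $(m/\delta)^{O(1)}e^{O(hL)}$. Evaluating the list on an instance takes at most $TM_1$ calls to the finder, so the cost is as stated. The assumption that $\eta$ is known is removed in Appendix A.2. □

## 4 Learning from Noise-Free Procedures

We now construct conflict finders. The first construction applies to every concept class.

**Theorem 4.** *Let $\mathcal C$ have VC dimension at most $d$, where $d\ge1$, and Helly number at most $h$. Given consistency tests, $\mathcal C$ is PAC-learnable with random classification noise at cost $(d/\delta)^{O(1)}e^{O(hL)}$. If a subroutine for finding consistent concepts is also given, then $\mathcal C$ is properly learnable at cost $(d/\delta)^{O(1)}e^{O(h(L+\ln h))}$.*

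*Proof.* Let $m=5d$. The finder assigns independent uniformly random labels to its $m$ instances. By Sauer's lemma, at most $(5e)^d\le2^{m-1}$ labelings are consistent. If the chosen labeling is consistent, the finder fails. Otherwise it scans the positions, deleting each one whose removal leaves the sequence inconsistent. The result is a minimal inconsistent sequence, and so has length at most $h$. This takes $m+1$ tests, and Theorem 1 gives the first claim.

For proper learning, first obtain a hypothesis $H$ of error at most $\epsilon/4h$, with confidence $1-\delta/2$. Draw $O(h^2(d+\ln(1/\delta))/\epsilon^2)$ new instances. By Hoeffding's inequality and the Vapnik–Chervonenkis uniform convergence theorem, the following both hold with probability at least $1-\delta/2$:

- $H$ mislabels at most an $\epsilon/2h$ fraction of these instances.
- Every concept that disagrees with $c$ on at most an $\epsilon/2$ fraction of them has error at most $\epsilon$.

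Label the instances by $H$. As long as they are inconsistent, find a minimal conflict and delete all its members. Then output a concept consistent with the rest.

Each deleted conflict has at most $h$ members, at least one of which was mislabeled. On the new sample, the output can disagree with $c$ only at deleted or mislabeled instances. The number of these is at most $h$ times the number of mislabeled instances, so they form at most an $\epsilon/2$ fraction of the sample. □

In a closure system, a consistency test is a sequence of lgg tests, and the lgg of the positive instances is a consistent concept whenever one exists. Thus we have the following.

**Corollary 5.** *Closure systems with VC dimension at most $d$ and Carathéodory number at most $r$, where $d,r\ge1$, have a noise-tolerant lgg learner of cost $(d/\delta)^{O(1)}e^{O(rL)}$. They have a proper one of cost $(d/\delta)^{O(1)}e^{O(r(L+\ln r))}$.*

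The cost is polynomial in all parameters when $r$ is constant. For fixed $\epsilon$ and $\eta_b$, the first bound remains polynomial when $r=O(\log d)$.

Theorem 1 does not require all minimal conflicts to be short. In a closure system, a counting argument in the style of Occam's razor shows that every long sequence contains many short conflicts.

**Theorem 6.** *Closure systems with at most $2^s$ concepts, where $s\ge1$, have a noise-tolerant lgg learner of cost $\delta^{-O(1)}e^{O(\sqrt{sL}+L)}$.*

*Proof.* Put $k=\lceil\sqrt{s/L}\rceil$ and $m=\lceil k\,2^{(s+1)/k}\rceil$. The finder chooses a uniformly random $k$-element set $S\subseteq[m]$, and makes the test $(S,j)$ for every $j\notin S$. If one of the answers is yes, then labeling $S$ positive and $j$ negative gives a conflict of length $k+1$.

If all the answers are no, then $S=\{i:x_i\in c'\}$ for some concept $c'$, namely the lgg of the instances in $S$. At most $2^s$ sets of positions have this form, whereas

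$$\binom mk\ge(m/k)^k\ge2^{s+1}\ .$$

So we have an $(m,k+1)$-conflict finder. Both $\ln m$ and $(k+1)L$ are $O(\sqrt{sL}+L)$, and Theorem 1 applies. □

## 5 Conjunctions of Unknown Literals

In this section $\mathcal C$ consists of all conjunctions over a list of $n\ge2$ *literals*, which are arbitrary Boolean functions on $X$. An lgg learner cannot evaluate them. Let $Z(x)$ be the set of literals that are false on $x$. Then

$$x\in\mathrm{lgg}(S)\iff Z(x)\subseteq\bigcup_{z\in S}Z(z)\ . \tag{2}$$

Theorem 6 gives the exponent $\sqrt n$. We can do better by choosing the conflicts with more care.

**Theorem 7.** *Conjunctions over $n$ literals have a noise-tolerant lgg learner of cost*

$$\left(\frac{n}{\epsilon\rho\delta}\right)^{O(1)}\exp\Bigl(O\bigl((n\ln n)^{1/3}L^{2/3}\bigr)\Bigr)\ .$$

*Proof.* Let $k\ge1$ be an integer, and put $w=\lceil n/k^2\rceil$ and $m=k+(n+1)^w$. We need a constructive form of the known upper bound on cover-free families [6, 7, 9, 23]. The argument by private subsets is taken from that literature.

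**Lemma 8.** *Given subsets $Z_1,\ldots,Z_m$ of a set with at most $n$ elements, one can find $j\in[m]$ and $S\subseteq[m]\setminus\{j\}$ such that $|S|\le2k$ and $Z_j\subseteq\bigcup_{i\in S}Z_i$. This takes time polynomial in $m$ and $n$.*

*Proof of lemma.* Start with $S_0=\emptyset$. While some $Z_i$ has more than $n/k$ elements outside the sets indexed by $S_0$, add $i$ to $S_0$. This stops with $|S_0|<k$.

For each $i\notin S_0$, split the uncovered part of $Z_i$ into at most $k$ nonempty pieces of size at most $w$. Call a piece *private* if it is not contained in $Z_{i'}$ for any other $i'\notin S_0$. Private pieces of different indices are different sets. There are at most $(n+1)^w$ possible pieces, and more than $(n+1)^w$ indices outside $S_0$. So some $j\notin S_0$ has no private piece.

For each piece of $Z_j$, choose another index whose set contains it. These indices, together with $S_0$, form $S$. □

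The finder does not know the sets $Z(x_i)$, so it discovers as much of them as it needs. The *column* of a literal is the set of positions $i\in[m]$ at which it is false. The finder maintains a family $F$ of columns, initially empty.

**Algorithm COVER.**

1. Apply Lemma 8 to the sets $Z_i=\{W\in F:i\in W\}$, obtaining $j$ and $S$.
2. Make the test $(S,j)$. If the answer is yes, return the conflict with $S$ positive and $j$ negative.
3. Otherwise, add positions to $S$ one at a time to obtain a maximal set $S'$ for which the test $(S',j)$ answers no. Add $[m]\setminus S'$ to $F$, and go to Step 1.

Consider Step 3. By (2), some literal is false at $j$ and true throughout $S'$. Any further position at which it is true could be added to $S'$. So by maximality, $[m]\setminus S'$ is exactly the column of that literal.

This column contains $j$ and is disjoint from $S$. By Step 1, every member of $F$ that contains $j$ meets $S$. Hence the column is new. There are at most $n$ columns, so Step 3 is executed at most $n$ times.

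Thus Algorithm COVER is an $(m,2k+1)$-conflict finder with cost polynomial in $m$ and $n$. Choose $k=\lceil(n\ln n/L)^{1/3}\rceil$. Then

$$\ln m+(2k+1)L=O\bigl(\ln n+L+(n\ln n)^{1/3}L^{2/3}\bigr)\ ,$$

and the result follows from Theorem 1. □

Here it matters that the exponent of $m$ in Theorem 1 does not depend on $h$. Enumerating all $h$-tuples of instances would not improve on the exponent $\sqrt n$.

## 6 Lower Bounds

We now show that the exponents in Corollary 5 and Theorems 6 and 7 are essentially the best possible. The *prediction error* of a learner is the probability, over its whole run and a new instance, that the instance is misclassified. A *PAC* learner has prediction error at most $\epsilon+\delta$.

**Theorem 9.** *Let $0<\eta<1/2$ and $0<\epsilon\le1/6$. Consider an lgg learner that uses $N\ge1$ examples and at most $Q$ tests, including those needed to classify one new instance. Say that it succeeds on a class if its prediction error at noise rate $\eta$ is at most $\epsilon$ for every target and distribution.*

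*(a) If it succeeds on every closure system with VC dimension and Carathéodory number at most $r$, where $r\ge1$, then*

$$Q\ge\epsilon\cdot\max\left\{\frac1{1-\eta},\frac{\eta}{3\epsilon}\right\}^{r}\ .$$

*(b) If it succeeds on every closure system with at most $2^s$ concepts, then the same inequality holds with $r=\lfloor s/\log_2((N+1)^2/\epsilon+2)\rfloor$, provided $r\ge1$.*

*(c) If it succeeds on the monotone conjunctions of $n$ Boolean variables, then $Q\ge e^{\eta t}/5$, where $t=\bigl\lfloor\sqrt{(n-1)/(12\ln(N+1))}\bigr\rfloor$, provided $t\ge1$.*

*In particular, for fixed $\eta$ and $\epsilon$, the sum $N+Q$ is $2^{\Omega(r)}$, $2^{\Omega(\sqrt s)}$, and $2^{\Omega(n^{1/3})}$ in the three cases, respectively.*

*Proof.* Give the new instance position $N+1$. We may assume that the learner stops after at most $Q$ tests whatever answers it receives.

In each construction we reveal some side information $U$ to the learner. For $p\le1/2$ and $t\ge1$, call a value of $U$ *$(p,t)$-hiding* if the following hold.

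- Given $U$, the $N+1$ true labels are independent, and each is positive with probability $p$.
- Every test $(S,j)$ has a *default answer* determined by $U$. This answer is correct unless $|S|\ge t$ and all instances in $S$ are positive.

Let

$$\beta=\frac{p(1-\eta)}{p(1-\eta)+(1-p)\eta}\ .$$

Notice that $p\le\beta\le\min\{1-\eta,\,p/\eta\}$.

**Lemma 10.** *If $U$ is $(p,t)$-hiding with probability at least $1-\xi$, then the prediction error is at least $p-\xi-Q\beta^t$.*

*Proof of lemma.* Fix a hiding value of $U$, the $N$ noisy labels, and the learner's random bits. The true labels remain independent. By Bayes's rule, each is positive with probability at most $\beta$. The last one is positive with probability exactly $p$.

Run the learner with the default answers. Its tests and its prediction are now fixed, so the prediction is wrong with probability at least $p$. The real run is identical unless one of these tests has an entirely positive set $S$ of size at least $t$. This has probability at most $Q\beta^t$. Averaging proves the lemma. □

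For (a) and (b), let $X$ have $M=\lceil(N+1)^2/\epsilon\rceil$ elements, and let $D$ be uniform. Form the target $c$ by including each element independently with probability $p=3\epsilon$. The class consists of $c$, $X$, and all sets with fewer than $r$ elements. It is a closure system, with

$$
\mathrm{lgg}(S)=
\begin{cases}
S&\text{if }|S|<r,\\
c&\text{if }|S|\ge r\text{ and }S\subseteq c,\\
X&\text{otherwise.}
\end{cases}
$$

Every set has a subset of size at most $r$ with the same lgg, so the Carathéodory number is at most $r$. In a set of $r+1$ elements, at most one $r$-element subset is cut out by a concept, so the VC dimension is at most $r$. The number of concepts is at most $(M+1)^{r-1}+2\le(M+1)^r$, which is at most $2^s$ in case (b).

Let $U$ be the sequence of $N+1$ instances. They are distinct with probability at least $1-\epsilon$. In that case $U$ is $(p,r)$-hiding, with default answer yes exactly when $j\in S$ or $|S|\ge r$. The learner's guarantee holds for every $c$, and hence on average. Lemma 10 gives $\epsilon\ge3\epsilon-\epsilon-Q\beta^r$, proving (a) and (b).

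For (c), let the target be the first variable. Under $D$ the variables are independent. The first is uniform, and each of the others is false with probability $1/t$. Let $Z_j$ be the set of variables other than the first that are false on $x_j$, and let $U=(Z_1,\ldots,Z_{N+1})$.

Fix $j$ and a set $S$ of fewer than $t$ other positions. Each of the last $n-1$ variables is false at $j$ and true throughout $S$ with probability at least $(1/t)(1-1/t)^{t-1}\ge1/(et)$. There are at most $(N+1)^t$ pairs $(S,j)$. Since $n-1\ge12t^2\ln(N+1)$, the probability that some $Z_j$ is covered by fewer than $t$ of the other sets is at most

$$(N+1)^t\exp\left(-\frac{n-1}{et}\right)\le(N+1)^{-3t}\le\frac18\ .$$

Suppose that there is no such cover. Let the default answer to $(S,j)$ be yes exactly when $Z_j\subseteq\bigcup_{i\in S}Z_i$. By (2), it is wrong only if this inclusion holds, $x_j$ is negative, and all instances in $S$ are positive. Then $j\notin S$, and so $|S|\ge t$. Thus $U$ is $(1/2,t)$-hiding. Lemma 10 gives

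$$Q(1-\eta)^t\ge\frac12-\frac16-\frac18>\frac15\ ,$$

proving (c).

The final statement is immediate in case (a). In case (b), either $\ln N\ge\sqrt s$ or $r=\Omega(\sqrt s)$. In case (c), either $\ln N\ge n^{1/3}$ or $t=\Omega(n^{1/3})$. □

Monotone conjunctions are the clauses $P(x_1,\ldots,x_n)\leftarrow R(x_{i_1}),\ldots,R(x_{i_l})$ over the constants $0,1$ and the single background fact $R(1)$. So (c) applies to determinate clauses of the simplest kind.

*Note:* Theorem 6 fails for arbitrary classes with consistency tests. Take $2^s$ independent random functions on a sufficiently large domain with the uniform distribution, and let the first be the target. Let $U$ consist of the instances and the other functions, and assume $N\le2^s$.

A fixed labeling of at most $s/2$ distinct instances is missed by all the other functions with probability at most $\exp(-(2^s-1)2^{-s/2})$. There are at most $(2N+3)^{s/2}$ such labelings in the sample, so with probability $1-o(1)$ none is missed. A test can then be answered from $U$, unless it prescribes more than $s/2$ labels and all of them are correct. Given the noisy labels, this has probability at most $(1-\eta)^{s/2}$ for a fixed test. The proof of Lemma 10 now gives $Q=2^{\Omega(s)}$ for fixed $\eta>0$ and prediction error $1/6$.

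## 7 Arithmetic Background Knowledge

The bounds of Sect. 6 restrict the learner's access to the instances. Without this restriction a hardness assumption is needed. The usual example of a class that is easy without noise and hard with noise is the class of parities, and there the hardness is itself the assumption. We give an example based on worst-case lattice problems.

For a prime $q$, let the constants be the elements of $\mathbb Z_q$. Let the background knowledge consist of the $q^2$ facts $\mathrm{Plus}(a,b,a+b)$. Let $\mathcal A_{n,q}$ be the class represented by single nonrecursive Horn clauses with a target predicate of arity $n+1$.

We use the following theorem of Regev [21, Theorem 1.1]. For $\mathbf s\in\mathbb Z_q^n$, an *LWE sample* is a pair $(\mathbf a,\mathbf a\cdot\mathbf s+z)$. Here $\mathbf a$ is uniform, and $z$ is an independent normal variable of mean 0 and standard deviation $\alpha q/\sqrt{2\pi}$, rounded to an integer and reduced modulo $q$. Suppose that $0<\alpha<1$ and $\alpha q>2\sqrt n$. If a polynomial-time algorithm recovers every $\mathbf s$ from such samples, with probability exponentially close to 1, then the lattice problems GapSVP and SIVP can be approximated in the worst case to within $\tilde O(n/\alpha)$ in quantum polynomial time.

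**Theorem 11.** *Let $\eta=\eta(n)$ be a polynomial-time computable rational with $n^{-O(1)}\le\eta\le1/4$, and let $q$ be the least prime that is at least $n/\eta$. Without noise, $\mathcal A_{n,q}$ is properly PAC-learnable in polynomial time by computing an lgg. If it is PAC-learnable in polynomial time with random classification noise of rate $\eta$, then GapSVP and SIVP can be approximated to within $\tilde O(n^{3/2}/\eta)$ in quantum polynomial time. This holds even for the uniform distribution and arbitrary hypotheses that can be evaluated in polynomial time.*

*Proof.* The body of a clause is a system of linear equations. So the clause represents an affine subspace of $\mathbb Z_q^{n+1}$ or the empty set. Conversely, every linear equation can be written with $O(n\log q)$ atoms by repeated doubling and addition. Thus the lgg of a set is its affine hull, and Gaussian elimination gives a polynomial-size clause for it. The VC dimension is at most $n+2$, so the first claim follows.

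Now assume that a noise-tolerant learner exists, and let $n$ be large. Put $\alpha=3\sqrt n/q$. We use LWE samples to simulate uniformly distributed noisy examples of the concept $c=\{(\mathbf a,b):b=\mathbf a\cdot\mathbf s\}$. Let $D_+$ and $D_-$ be the uniform distributions on $c$ and on its complement, and write $D_\theta=\theta D_++(1-\theta)D_-$.

Fix $v\in\mathbb Z_q$. Replace an LWE sample $(\mathbf a,b)$ by $(\lambda\mathbf a,\lambda(b-v))$, where $\lambda$ is a uniformly random nonzero scalar. The first component is uniform and independent of the new error $\lambda(z-v)$. This error is zero if $z=v$, and is a uniformly random nonzero element otherwise. So we have sampled from $D_\theta$ with $\theta=\Pr(z=v)$.

For $v=0$ we get $\theta=\Omega(1/\sqrt n)$, which is at least $1/n$. For $v=\lfloor q/2\rfloor$ the normal tail bound gives $\theta\le e^{-\Omega(q^2/n)}\le1/q^2$. By mixing these two cases we can sample from $D_\theta$ for any $\theta\in[1/q^2,1/n]$. The mixing weights can be computed with exponentially small error.

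The concept $c$ has probability $1/q$. Each value $y$ of the noisy label has a known probability, which is at least $\eta$. Given $y$, the instance has distribution $D_{\theta_y}$, where $\theta_y$ is known and

$$\frac1{q^2}\le\frac\eta q\le\theta_y\le\frac1{\eta q}\le\frac1n\ .$$

Thus we can generate a noisy example by drawing its label first.

Run the learner with $\epsilon=1/(10nq)$ and $\delta=1/10$. If it succeeds, then for all but a $1/(10n)$ fraction of the vectors $\mathbf a$, its hypothesis is correct on all $q$ pairs $(\mathbf a,b)$ and so reveals $\mathbf a\cdot\mathbf s$. Choose $n$ uniform vectors. They are linearly independent with probability at least $1-1/(q-1)$. Hence Gaussian elimination recovers $\mathbf s$ with probability greater than $2/3$, and repetition makes the failure probability exponentially small. As $q=O(n/\eta)$, Regev's theorem completes the proof. □

The symmetrization of the error by a random scalar is a standard device, and we do not claim it as new.

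## 8 Remarks

### 8.1 Related Results

Algorithm VOTE cannot in general be simulated efficiently by statistical queries. Consider the linear subspaces of $\mathbb Z_2^n$, and split the coordinates into $a$ blocks of length at most $b$. The elimination procedure of Blum, Kalai, and Wasserman [3] gives a conflict finder as follows.

Start with $2^{a+b+1}$ vectors. For each block in turn, form as many disjoint pairs that agree on the block as possible, and replace the list by the sums of these pairs. At most $2^b$ vectors are left unpaired in each round, so at least one sum survives. It is a zero sum of the vectors at $2^a$ distinct positions. Labeling one of them negative and the others positive gives a conflict.

With $a=\lceil\frac12\log_2n\rceil$, Theorem 1 gives time $2^{O(n/\log n)}$ for fixed $\epsilon$, $\delta$, and $\eta_b$. Statistical query algorithms need time or inverse tolerance $2^{\Omega(n)}$ [2, 16]. For parities this upper bound is due to [3], and to Kalai, Mansour, and Verbin [14] for arbitrary distributions. Our product of noisy labels is modeled on the one in [3]. Feldman's class of lines [8] is another special case, as any three points of the plane contain an easily found conflict.

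Lemma 2 is a hybrid argument. It is related to the reductions from learning to refutation of Vadhan [24] and of Kothari and Livni [18], which obtain a weak predictor and then boost it. With random classification noise, efficient black-box boosting cannot in general reduce the error below the noise rate, assuming that one-way functions exist [15]. This is why we compare the consecutive probabilities $p_i$ by their ratio. The resulting rules are almost always right, and can be combined by Rivest's covering procedure [22].

Learning from consistency tests alone was studied by Daskalakis and Golowich [5] for noise-free data. For agnostic learning they use a stronger oracle, which returns the minimum empirical error.

### 8.2 Further Research

The sample size in Theorem 1 is exponential in $h$, although a sample linear in the VC dimension suffices when computation is free. We do not know whether Theorem 4 holds with a sample size polynomial in $d$, $h$, $1/\epsilon$, and $1/\rho$. We also do not know whether the exponent of $1/\rho$ in that theorem must depend on $h$.

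The exponents in Theorems 7 and 9(c) differ by a factor of $(\log n)^{1/3}$. This corresponds to the logarithmic gap between the upper bound on cover-free families in Lemma 8 and the standard random construction used in Sect. 6.

Finally, our votes are unbiased only because all instances have the same noise rate. It would be interesting to know what short conflicts provide under the malicious classification noise discussed in [12].

## A Sample Complexity of Algorithm VOTE

### A.1 Bounds on $M_1$, $M_2$, and $B$

Put $\delta'=\delta/(3T)$ and

$$M_1=\left\lceil\left(\frac{16}{\kappa\delta'\rho^h}\right)^2\right\rceil,\qquad M_2=\left\lceil\frac{2048\,hK}{\rho^2\kappa^2\delta'}\right\rceil,\qquad B=\left\lceil\frac{4G}\epsilon\right\rceil,$$

where $G=(m-1)M_1+M_2$. We condition on the preceding rounds and bound the probabilities of three events.

First, let $i,b$ be the pair fixed after Lemma 2. Every vote has absolute value at most $\rho^{-h}$. So for each $x$, the expectation of $|\hat R_{i,b}(x)-R_{i,b}(x)|$ over the contexts is at most $\rho^{-h}/\sqrt{M_1}\le\kappa\delta'/16$. Averaging over $x$ and applying Markov's inequality, we get

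$$\Pr\bigl(\mathrm E_{D'}|\hat R_{i,b}-R_{i,b}|>\kappa/16\bigr)\le\delta'\ .$$

Second, fix the contexts, and hence the $2hK$ candidate rules. Each estimated score is the average of $M_2$ independent unbiased terms of absolute value at most $2/\rho$. By Chebyshev's inequality, it is off by more than $\kappa/16$ with probability at most $1024/(\rho^2\kappa^2M_2)$. The probability that this happens for some candidate is at most $\delta'$.

Third, suppose that the uncovered set has probability more than $\epsilon/2$. The number of examples kept is binomial with mean $\mu\ge2G$. By Chebyshev's inequality, it is less than $G$ with probability at most $4/\mu\le2/G\le\delta'$.

Summing over the three events and the $T$ rounds gives total failure probability at most $\delta$.

### A.2 Unknown Noise Rate

We use the usual search over noise rates [12, 16]. The parameters above depend on $\eta_b$ but not on $\eta$. So whatever value in $[0,\eta_b]$ is supplied for $\eta$, a run uses at most $N_0=TB$ examples and obeys the same cost bound.

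Run the algorithm for every multiple of $\delta/N_0$ in $[0,\eta_b]$. For one of these values, the actual sample is within total variation distance $\delta$ of a sample with the supplied noise rate. That run outputs a hypothesis of error at most $\epsilon$ with probability at least $1-2\delta$.

A hypothesis of error $\zeta$ disagrees with a noisy label with probability $\eta+(1-2\eta)\zeta$. By Hoeffding's inequality, $O(\ln(N_0/\delta)/(\epsilon\rho)^2)$ new examples estimate all these probabilities to within $\epsilon\rho/2$, except with probability $\delta$. The hypothesis with the fewest disagreements then has error at most $2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ and $\delta$ by $\delta/3$ gives the guarantee and the cost stated in Theorem 1.
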